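# Good Semi-supervised Learning from an Explicit, Slightly Bad Generator

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dai et al. proved that a $(K+1)$-class discriminator is correct on all high-density regions if its generator covers their complement in feature space. That theorem and its later refinement assume a suitable generator, and they also assume that training produces logits with the right signs. We remove both assumptions. Our generator mixes the features of two independent real samples. For connected classes of any shape, we bound the error of every smooth, near-optimal discriminator by a multiple of its excess loss, and we deduce correctness at every high-density point. The features are learned, and the classes may be unbalanced and may overlap slightly. Every mixing law works except those that reproduce the perfect generator, so a good generator can be arbitrarily close to perfect. The dependence on connectivity is optimal. For norm-bounded networks, two labels per class and a polynomial, dimension-free number of unlabeled and generated samples suffice.

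## 1 Introduction

Semi-supervised learning tries to make up for scarce labels with plentiful unlabeled data. One successful method adds a "fake" class to a $K$-class classifier and trains it as the discriminator of a generative adversarial network (GAN) [1, 2]. Surprisingly, more realistic generated samples do not give a better classifier.

Dai et al. [3] explained this by introducing the *complement generator*, whose features fill the low-density part of a convex set containing the data. Their main theorem (Proposition 2 in [3]) says that, with unlimited samples from such a generator, a converged discriminator is correct on every high-density region. Liu and Xiang [4] weakened the requirement on the generator. They ask for a generated feature on a segment from each data point to a labeled point of each other class.

These results leave three questions open. First, where does the generator come from? Both papers assume that it has already found the gaps between the classes. Second, does the objective enforce the conclusion? Both papers postulate the signs of the logits on real and generated points. Third, how many samples are needed? The argument in [3] uses ever finer nets of the complement, whose size is exponential in the feature dimension.

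We answer these questions for the generator that outputs $tf(x)+(1-t)f(x')$, where $f$ is the feature map and $x,x'$ are independent real samples. This generator uses no density model and no predicted labels. It is not a complement generator, since $x$ and $x'$ often share a class.

Theorem 1 shows that a small excess loss forces a proportionally small error, together with the pointwise conclusion of [3]. Unknown class imbalance is handled by giving the labeled points more weight among the real samples. Proposition 1 shows that both the error bound and this weight depend optimally on the connectivity of the classes. Theorem 2 gives the finite-sample guarantee.

Our results concern approximate global minimizers. We do not prove that gradient descent finds them.

## 2 Related Work

The $(K+1)$-class discriminator is due to Salimans et al. [1] and Odena [2]. Kumar et al. [5] study how the quality of fake samples affects its gradients. The closest theorems to ours are those of [3] and [4], and Appendix 7.5 compares the hypotheses.

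Mixing inputs or hidden features is the idea of mixup [6] and manifold mixup [7]. Mixed samples have also been used as negatives. Sinha et al. [8] give such augmentations to a GAN discriminator, and their theorem assumes that the negatives avoid the data support. Zhou et al. [9] assign mixed features to an extra class for open-set recognition, using labels to select pairs from different classes. Our contribution is the guarantee for unlabeled pairs, and we do not claim the construction as new.

Our analysis shows that mixing rewards confident and balanced predictions. This principle goes back to Bridle et al. [10] and underlies CatGAN [11]. Its failure on unbalanced clusters is discussed by Ver Steeg et al. [12].

Our connectivity assumption is a variant of the expansion condition of Wei et al. [13], and Lemma 2 follows their local-to-global reasoning. They obtain polynomial sample bounds for a consistency loss under an explicit constraint on predicted class sizes. We analyze the GAN loss, which contains neither ingredient, and we do not claim better rates than theirs.

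## 3 Theoretical Analysis

Let $(\mathcal X,d)$ be a separable metric space, and write $B(x,\rho)$ for an open ball. The data distribution is $p=\sum_{k=1}^K\pi_kp_k$, with $K\ge2$ and $\pi_*=\min_k\pi_k>0$. We have one labeled point $\ell_k$ of each class. For a weight $\eta\in(0,1]$, real samples are drawn from
$$P=\frac{1-\eta}{K}\sum_k\delta_{\ell_k}+\eta p .$$
Class $k$ has mass $\omega_k=(1-\eta)/K+\eta\pi_k$ under $P$. We write $\bar\omega=(1/K,\dots,1/K)$ and $\lambda=\log(1+2K)$.

A discriminator $D=(w,f)$ has logits $u_k(x)=w_k^\top f(x)$ for $k\le K$, and its fake logit is zero. Logits are assumed Borel and $P$-integrable. Put
$$L=\log\sum_ke^{u_k},\qquad r_k=e^{u_k-L},\qquad r_{\max}=\max_kr_k,\qquad s(y)=\log(1+e^y).$$
Thus $r_k(x)=P_D(k\mid x,y\le K)$. If $g$ is the feature of a generated sample, the loss is
$$J(D)=S+\mathbb E_P\,s(-L)+\mathbb E_g\log\Big(1+\sum_ke^{w_k^\top g}\Big),\qquad S=-\frac1K\sum_k\log r_k(\ell_k).\tag{1}$$
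For $\eta=1$, this is the negative of the discriminator objective analyzed in [3].

### 3.1 Fixed Generator

We first recall an observation made in [3] for the perfect generator and in [4] in general. Suppose that $g=f(\tilde x)$, where $\tilde x$ has a fixed law on $\mathcal X$. Then the last two terms of (1) depend only on $L$. Replacing $u_k$ by $L+\log\tilde r_k$ changes the classifier to an arbitrary $\tilde r$ and leaves these terms untouched.

So if the model restricts only the class probabilities $r$, no fixed generator can distinguish between classifiers that fit the labels equally well. We now show that a generator tied to the features succeeds in this same model.

### 3.2 Mixing Generator

Fix a probability law $\tau$ on $[0,1]$. The *mixing generator* outputs
$$g=tf(x)+(1-t)f(x'),\qquad x,x'\sim P,\quad t\sim\tau\quad\text{independently}.$$
As in [3], the generator is a function of $f$, and $J$ includes this dependence. It matches features exactly, since $\mathbb Eg=\mathbb E_Pf$.

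Let $\gamma=\tau((0,1))$. The law of $g$ is within total variation distance $\gamma$ of the law of real features. If $\gamma=0$, the generator is perfect and Section 3.1 applies. From now on we assume only that $\gamma>0$.

**Assumption 1.** There are $\rho>0$ and $h\in(0,1]$ with the following properties.

1. *Smoothness.* If $d(x,x')<\rho$, then $|r_k(x)-r_k(x')|<1/3$ for all $k$.
2. *Connectivity.* For each $k$ and all Borel sets $A,A'$ at distance at least $\rho$,
$$p_k\big(\mathcal X\setminus(A\cup A')\big)\ge h\min\{p_k(A),p_k(A')\}.$$

We call $D$ *smooth* if it satisfies the first condition. The second concerns only the data. It holds for some $h$ whenever the classes have compact connected supports, and with a dimension-free $h$ under a Poincaré inequality (Appendix 7.4).

To describe the optimal loss, define
$$z(q)=1-\gamma+\gamma q,\qquad \varphi(q)=q\Big[\log\big(1+z(q)\big)+z(q)\log\Big(1+\frac1{z(q)}\Big)\Big],\qquad \Phi(Q)=\sum_k\varphi(Q_k).$$

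**Lemma 1.** For $q\in(0,1]$,
$$0.88\,\gamma\le\varphi''(q)\le2\gamma\log(1+1/q).\tag{2}$$
For any discriminator, let $Q=\mathbb E_Pr$, $T=\{L\ge-1\}$ and $\underline q=\min_k\mathbb E_P[r_k\mathbf 1_T]$. Then
$$J(D)\ge S+\Phi(Q)+\tfrac19P(T^c)+\tfrac3{20}\gamma\,\underline q\;\mathbb E_P[(1-r_{\max})\mathbf 1_T].\tag{3}$$

The last term penalizes uncertainty on real data. Dai et al. add a conditional entropy term for this purpose, whereas here the penalty is already part of (1).

**Lemma 2.** Under Assumption 1, every class $k$ satisfies
$$\min_j\mathbb E_{p_k}(1-r_j)\le\frac9h\,\mathbb E_{p_k}(1-r_{\max}).$$

Both lemmas are proved in the appendix. For a map $\sigma$ from classes to outputs, put
$$\operatorname{err}_\sigma=\sum_k\pi_k\,\mathbb E_{p_k}(1-r_{\sigma(k)}).$$
If $\sigma$ is a permutation, the classifier $\arg\max_ju_j$, with output $\sigma(k)$ read as class $k$, has error at most $2\operatorname{err}_\sigma$.

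**Theorem 1.** Suppose that Assumption 1 holds, and that either
$$\pi\text{ is uniform}\qquad\text{or}\qquad\eta\le\frac{h}{504K\lambda}.\tag{4}$$
Let
$$\delta=\frac{J(D)-\Phi(\omega)}\gamma,\qquad\delta_0=\frac{h\eta^2\pi_*^2}{500},\qquad\epsilon=\frac{252K\delta}{\eta h}.$$
If $\delta\le\delta_0$, then $\delta\ge0$, and there is a permutation $\sigma$ with the following properties.

(a) $\operatorname{err}_\sigma\le\epsilon$.

(b) Let $F_k=\{x:\pi_kp_k(B(x,\rho))>6\epsilon\}$. For every $x\in F_k$ and every $j\ne\sigma(k)$, we have $w_{\sigma(k)}^\top f(x)>w_j^\top f(x)$.

(c) If $\ell_k\in F_k$ for all $k$, then $\sigma$ is the identity.

*Proof.* The gradient of $\Phi$ at $\bar\omega$ has equal coordinates. Hence, for every positive probability vector $q$, (2) gives
$$0.44\gamma\|q-\bar\omega\|_2^2\le\Phi(q)-\Phi(\bar\omega)\le\gamma\lambda\|q-\bar\omega\|_2^2,\tag{5}$$
where the upper bound requires $\min_kq_k\ge1/(2K)$.

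**Every output is used.** In both cases of (4), $\omega_k\ge1/(2K)$. Also, $\|\omega-\bar\omega\|_2$ is zero in the first case and at most $\eta$ in the second. Since $\pi_*\le1/K$, (3) and (5) yield
$$0.44\|Q-\bar\omega\|_2^2+\tfrac19P(T^c)\le\delta_0+\lambda\|\omega-\bar\omega\|_2^2\le\frac1{50K^2}.$$
So $|Q_k-1/K|\le0.22/K$ and $P(T^c)\le0.09/K$, which gives $\underline q\ge1/(2K)$. The last two terms of (3) therefore sum to at least $\gamma\,\mathbb E_P(1-r_{\max})/(14K)$.

Let $\sigma(k)$ attain the minimum in Lemma 2. We do not yet know that $\sigma$ is injective. Since $P\ge\eta p$, Lemma 2 gives
$$\delta\ge S+\frac{\Phi(Q)-\Phi(\omega)}\gamma+\frac{\eta h}{126K}\operatorname{err}_\sigma.\tag{6}$$

Put $q_0=(1-\eta)/K$ and $\omega^\sigma_j=q_0+\eta\sum_{k:\sigma(k)=j}\pi_k$. Draw a real sample $x$, and then draw an output from $r(x)$. This output has law $Q$. Give the sample the target $k$ if it was drawn as $\ell_k$, and the target $\sigma(k)$ if it was drawn from $p_k$. The target has law $\omega^\sigma$. This coupling and $1-r\le-\log r$ show that
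$$\operatorname{TV}(Q,\omega^\sigma)\le S+\eta\operatorname{err}_\sigma.\tag{7}$$

**Balanced classes.** Here $\omega=\bar\omega$, so all three terms on the right of (6) are nonnegative. This gives $0\le S\le\delta$ and $\operatorname{err}_\sigma\le\epsilon$.

If some $j$ were outside the range of $\sigma$, we would have $\omega_j^\sigma=(1-\eta)/K$. Then (5)–(7) would imply
$$\frac\eta K\le\Big|Q_j-\frac1K\Big|+S+\eta\operatorname{err}_\sigma\le\sqrt{\frac{\delta_0}{0.44}}+\delta_0+\frac{126K\delta_0}h\le0.33\,\frac\eta K.$$
This is impossible, so $\sigma$ is a permutation.

**Arbitrary class proportions.** Now let $\eta\le h/(504K\lambda)$. All coordinates of $\omega^\sigma$ lie in $[q_0,q_0+\eta]\subset[1/(2K),1]$. By (2), any two coordinates of $\nabla\Phi(\omega^\sigma)$ differ by at most $2\gamma\lambda\eta\le\gamma h/(252K)$. Convexity and (7) give
$$\Phi(Q)\ge\Phi(\omega^\sigma)-\frac{\gamma h}{252K}\big(S+\eta\operatorname{err}_\sigma\big).$$
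Substituting into (6), we obtain
$$\delta\ge\frac S2+\frac{\Phi(\omega^\sigma)-\Phi(\omega)}\gamma+\frac{\eta h}{252K}\operatorname{err}_\sigma.\tag{8}$$

Up to the order of its coordinates, $\omega^\sigma$ is obtained from $\omega$ by successive merges. Each merge replaces two coordinates $(q_0+a,\,q_0+b)$, where $a,b\ge\eta\pi_*$, by $(q_0+a+b,\,q_0)$. This increases $\Phi$ by
$$\int_0^a\!\!\int_0^b\varphi''(q_0+y+y')\,dy'\,dy\ge0.88\gamma\eta^2\pi_*^2>\gamma\delta_0 .$$
By (8), no merge occurs. Thus $\sigma$ is a permutation and the middle term of (8) vanishes. We get $0\le S\le2\delta$ and $\operatorname{err}_\sigma\le\epsilon$, which completes (a).

**Pointwise correctness.** Suppose that $x\in F_k$ and $r_{\sigma(k)}(x)\le1/2$. By smoothness, $r_{\sigma(k)}<5/6$ on $B(x,\rho)$. Then $\operatorname{err}_\sigma\ge\pi_kp_k(B(x,\rho))/6>\epsilon$, contradicting (a). So $r_{\sigma(k)}>1/2$ on $F_k$, which proves (b).

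Finally, $-\log r_k(\ell_k)\le KS\le2K\delta_0<\log2$, so $r_k(\ell_k)>1/2$. At most one output can exceed $1/2$ at $\ell_k$, and (c) follows. ∎

It remains to show that a loss close to $\Phi(\omega)$ is attainable.

**Lemma 3.** Suppose that $\omega_k\ge1/(2K)$ for all $k$. Let $C_k\ni\ell_k$ be disjoint Borel sets with $\sum_k\pi_kp_k(C_k)\ge1-\beta$.

(i) Let $a\ge0$. Suppose that on each $C_k$ we have $u_k=-\log z(\omega_k)$ and $u_j\le-a$ for $j\ne k$. Suppose also that $L\ge0$ and $\max_ju_j\le\log2K$ hold $P$-almost surely. Then
$$J(D)\le\Phi(\omega)+4\eta\beta\lambda+3K^2\,\mathbb E\big[e^{-a\min(t,1-t)}\bigm|0<t<1\big].$$

(ii) Let $r^0$ be a smooth Borel map into the probability simplex with $r^0_k=1$ on $C_k$. Then there are smooth discriminators with $r\to r^0$ uniformly and $\limsup J\le\Phi(\omega)+4\eta\beta\lambda$. Such an $r^0$ exists if the sets $C_k$ are pairwise at least $6\rho$ apart.

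Call a smooth $D$ *$\zeta$-optimal* if $J(D)$ is within $\gamma\zeta$ of the infimum over all smooth discriminators.

**Corollary 1.** Assume connectivity and (4). If there are sets $C_k$ as in Lemma 3 that are $6\rho$ apart, then every $\zeta$-optimal discriminator has $\delta\le\zeta+4\eta\beta\lambda/\gamma$.

In particular, suppose that the class supports are compact, connected and $6\rho$ apart, and that each contains its labeled point. Take $h=\min_k\inf_{x\in\operatorname{supp}p_k}p_k(B(x,\rho/2))$, and assume (4) for this $h$. If $\zeta\le h^2\eta^2\pi_*^2/1600$, then every $\zeta$-optimal discriminator is correct at every point of every support.

*Proof.* The first claim follows from Lemma 3(ii). For the second, Appendix 7.4 shows that this $h$ is positive and satisfies connectivity. Taking $\beta=0$ gives $\delta\le\zeta\le\delta_0$ and $6\epsilon<\pi_*h$. Hence $F_k\supseteq\operatorname{supp}p_k$, and Theorem 1(b,c) applies. ∎

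This answers the first two questions of Section 1. In the smooth model, a mixing generator guarantees correct classification exactly when $\gamma>0$. It may agree with the perfect generator on all but an arbitrarily small fraction of its samples. The only cost is an optimization tolerance proportional to that fraction.

Theorem 1 also applies to a trained generator that approximates the mixing law. If $\|w_k\|_2\le C$ for all $k$, the last integrand in (1) is $C$-Lipschitz in $g$. A Wasserstein-1 error $\xi$ in the generated features then changes $\delta$ by at most $C\xi/\gamma$.

## 4 Case Study on Synthetic Data

A six-point dataset shows that the dependence on $h$ in Theorem 1 cannot be improved. Take $K=2$ and $t=1/2$. Let $\mathcal X$ consist of the real numbers $x_i=3\rho i/4$ for $0\le i\le4$, and $x_5=10\rho$.

For $0<h\le1/6$ and $0<m\le1/3$, let $p_1$ give $x_0,\dots,x_4$ the masses
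$$1-m-6hm,\quad2hm,\quad2hm,\quad2hm,\quad m.$$
Let $p_2=\delta_{x_5}$, and label the points $x_0$ and $x_5$.

Connectivity holds. Two sets of positive $p_1$-mass at distance at least $\rho$ leave out one of $x_1,x_2,x_3$, and a set that misses $x_0$ has mass at most $2m$.

**Proposition 1.**

(i) Let $\pi$ be uniform and $m\le h$. Some smooth discriminator has $\delta\le40\eta hm$ and classification error at least $m/2$ under both permutations.

(ii) Let $\pi=(3/4,1/4)$, $m=1/3$ and $\eta\ge2600h$. Every $(\eta^2/200)$-optimal discriminator has $\operatorname{err}_\sigma>1/8$ under both permutations.

*Proof.* The loss depends on the class distributions only through $p$. We may therefore apply Lemma 3(ii) as if $x_4$ belonged to class 2. The class masses become $\omega'=\omega+\eta\pi_1m\,(-1,1)$.

Take $C_1=\{x_0\}$, $C_2=\{x_4,x_5\}$ and $\beta=6hm$. Let $r_1^0(x_i)=(1-i/4)_+$, which is smooth. Since $24\log5<39$, we obtain a smooth discriminator that assigns $x_4$ and $x_5$ to output 2 and satisfies
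$$J\le\Phi(\omega')+39\eta hm .$$

In case (i), (5) gives $\Phi(\omega')-\Phi(\bar\omega)\le\lambda\eta^2m^2/2\le\eta hm$, and the claim follows.

In case (ii), $\omega'=\bar\omega$ and $39\eta hm\le\eta^2/200$. By (3) and (5), every discriminator in the statement satisfies
$$S+0.88\,(Q_1-\tfrac12)^2\le\eta^2/100.$$
Both permutations have $|\omega_1^\sigma-1/2|=\eta/4$. Inequality (7), which holds for every $\sigma$, then gives $\operatorname{err}_\sigma\ge0.25-0.107-0.01>1/8$. ∎

**Sharpness of the error bound.** Letting $m\to0$ in (i) shows that the order $\delta/(\eta h)$ is optimal for two classes.

**Need for reweighting.** By (ii), the condition $\eta=O(h)$ is necessary for unbalanced classes. Splitting a class can improve the balance term by order $\eta^2$, while the cut costs order $\eta h$. A small $\eta$ makes the cost dominate.

## 5 Approach

### 5.1 Empirical Objective

Draw $N$ independent triples $(x_i,x_i',t_i)\sim P\otimes P\otimes\tau$. They use at most $2N$ unlabeled points and give $N$ generated features. We minimize
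$$\widehat J(D)=S+\frac1N\sum_{i=1}^N\Big[s(-L(x_i))+\log\Big(1+\sum_ke^{t_iu_k(x_i)+(1-t_i)u_k(x_i')}\Big)\Big].$$

For a function class $\mathcal U$ and independent uniform signs $\varsigma_i$, let
$$R_N(\mathcal U)=\sup_{x_1,\dots,x_N}\mathbb E\sup_{v\in\mathcal U}\frac1N\sum_i\varsigma_iv(x_i).$$
As usual, suprema over function classes are assumed measurable.

**Lemma 4.** Suppose that all logits belong to a class $\mathcal U$ of functions bounded in absolute value by $M$. With probability at least $1-\alpha$,
$$\sup_D|\widehat J(D)-J(D)|\le\Delta_N:=9KR_N(\mathcal U)+2(M+\lambda)\sqrt{\frac{\log(2/\alpha)}{2N}} .$$

### 5.2 Sample Complexity

Let $\mathcal V$ be a class of $\Lambda$-Lipschitz functions with $R_N(\mathcal V)\le c/\sqrt N$. For example, consider two-layer ReLU networks $\sum_ia_i(\theta_i^\top x+b_i)_+$ with $\sum_i|a_i|\,\|(\theta_i,b_i)\|_2\le\Lambda$. On a Euclidean ball of radius $R$, they have $c=O(\Lambda(1+R))$ at every width and in every dimension.

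We take $t=1/2$ and use the logits
$$u_k=b_k-a\operatorname{clip}(v_k),\qquad v_k\in\mathcal V,\quad b_k\in[0,\log2K],\tag{9}$$
where $\operatorname{clip}$ truncates to $[0,1]$ and $a$ is a fixed scale.

A law has *Poincaré constant* $C_P$ if $\operatorname{Var}v\le C_P\,\mathbb E|\nabla v|^2$ for all bounded Lipschitz $v$. Here $|\nabla v|$ is the local Lipschitz constant.

**Theorem 2.** Suppose that each $p_k$ has Poincaré constant $C_P$ and that $\ell_k\in\operatorname{supp}p_k$. Suppose also that, for each $k$, some $v_k^*\in\mathcal V$ is at most $0$ on $\operatorname{supp}p_k$ and at least $1$ on the other supports. Let $\Gamma=1+\Lambda^2C_P$ and $\varepsilon,\alpha\in(0,1/2)$.

There are a scale $a$, a weight $\eta$, a tolerance $\delta_1$ and a sample size
$$N=\widetilde O\Big(K^4\,\Gamma^6\,\big(\pi_*^{-2}+\varepsilon^{-1}\big)^2\big(K^2(1+c^2)+\log(1/\alpha)\big)\Big)$$
such that the following holds with probability at least $1-\alpha$. Every discriminator that minimizes $\widehat J$ over (9) to within $\delta_1/3$ has classification error at most $\varepsilon$, up to a permutation of its outputs.

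For any such discriminator, one fresh labeled sample from each class identifies the permutation, except with probability at most $\varepsilon/\pi_*$. The notation $\widetilde O$ hides only powers of $\log(K\Gamma/(\pi_*\varepsilon))$.

*Proof.* For a sufficiently large absolute constant $C$, set
$$a=C\log\frac{K\Gamma}{\pi_*\varepsilon},\quad\rho=\frac2{3a\Lambda},\quad h=\frac1{18a^2\Gamma},\quad\eta=\frac h{504K\lambda},\quad\delta_1=\min\Big\{\delta_0,\frac{\varepsilon\eta h}{504K}\Big\}.$$

The gradient of $r_k$ with respect to $u$ has $\ell_1$-norm $2r_k(1-r_k)\le1/2$. So $r_k$ is $(a\Lambda/2)$-Lipschitz, and every discriminator in (9) is smooth. Connectivity follows from Appendix 7.4, because $h\le\min\{1,\rho^2/(8C_P)\}$. Moreover,
$$1/\delta_1=O\big(a^6\lambda^2K^2\Gamma^3(\pi_*^{-2}+\varepsilon^{-1})\big).$$

Let $D^*$ have $v_k=v_k^*$ and $b_k=-\log\omega_k$. Apply Lemma 3(i) with $C_k=\operatorname{supp}p_k$, $\beta=0$, and $a-\log2K$ in place of $a$. This gives
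$$J(D^*)-\Phi(\omega)\le3K^2\sqrt{2K}\,e^{-a/2}\le\delta_1/3,$$
where the last step uses the choice of $C$.

The logits in (9) are bounded by $a$. By contraction, their class has $R_N\le(\log2K+ac)/\sqrt N$. A sample size of the stated order therefore makes $2\Delta_N\le\delta_1/3$.

On the event of Lemma 4, every approximate minimizer satisfies
$$J(D)\le J(D^*)+2\Delta_N+\delta_1/3\le\Phi(\omega)+\delta_1.$$
Theorem 1 gives $\operatorname{err}_\sigma\le\varepsilon/2$, so the classification error is at most $\varepsilon$.

Finally, the class-conditional errors sum to at most $\varepsilon/\pi_*$. By a union bound, with probability at least $1-\varepsilon/\pi_*$ the fresh sample of class $k$ receives output $\sigma(k)$ for every $k$. ∎

The dimension does not appear in the bound. The second label replaces the condition in Theorem 1(c), which is demanding in high dimension because small balls have little mass.

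## 6 Conclusions

The guarantee of [3] can be obtained without a generator that knows where the classes end. Mixing the features of random real pairs is enough, however rarely it is done. With this generator, the original $(K+1)$-class loss controls the error of learned features and yields dimension-free sample bounds. We have not optimized the exponents in Theorem 2, and the convergence of gradient methods remains open.

## 7 Appendix

### 7.1 Proof of Lemma 1

Write $z=z(q)$. Differentiating twice gives
$$\varphi''(q)=2\gamma\log(1+1/z)-\frac{\gamma^2q}{z(1+z)}.$$
The upper bound in (2) follows from $z\ge q$. Since $\gamma q\le z$, we also have $\varphi''(q)/\gamma\ge2\log(1+1/z)-1/(1+z)$. The right side decreases in $z$ and exceeds $0.88$ at $z=1$. This proves (2).

**Splitting the loss.** Let primes on $L$ and $r$ denote evaluation at $x'$. Put
$$L_t=tL+(1-t)L',\qquad b_t=\sum_kr_k^t(r_k')^{1-t}.$$
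The loss on a generated sample is $\log(1+b_te^{L_t})$. The weighted AM–GM inequality gives $b_t\le1$, so by concavity this loss is at least $b_t\,s(L_t)$.

The values $t\in\{0,1\}$ contribute $(1-\gamma)\mathbb E_Ps(L)$. Let $\psi(y)=s(-y)+(1-\gamma)s(y)$, and let $\mathbb E^\circ$ denote expectation conditional on $0<t<1$. Then
$$J-S\ge\mathbb E_P\psi(L)+\gamma\,\mathbb E^\circ\big[\langle r,r'\rangle s(L_t)\big]+\gamma\,\mathbb E^\circ\big[(b_t-\langle r,r'\rangle)s(L_t)\big].\tag{10}$$

**The first two terms.** Let $z_k=z(Q_k)$ and $\theta_k=-\log z_k\ge0$. Then
$$s'(\theta_k)=\frac1{1+z_k},\qquad\psi'(\theta_k)=-\frac{\gamma Q_k}{1+z_k}.$$
The function $\psi$ is convex, with $\psi''\ge s''$. At a point $y<-1$, it exceeds its tangent at $\theta_k$ by
$$\int_y^{\theta_k}(v-y)\psi''(v)\,dv\ge\int_{-1}^0(1+v)s''(v)\,dv=\tfrac12-\log2+s(-1)>\tfrac19 .$$
Therefore
$$\mathbb E_P[r_k\psi(L)]\ge Q_k\psi(\theta_k)-\frac{\gamma Q_k}{1+z_k}\mathbb E_P[r_k(L-\theta_k)]+\tfrac19\mathbb E_P[r_k\mathbf 1_{T^c}].$$

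By independence, $\mathbb E^\circ[r_kr_k'(L_t-\theta_k)]=Q_k\,\mathbb E_P[r_k(L-\theta_k)]$. The tangent to $s$ at $\theta_k$ then gives
$$\gamma\,\mathbb E^\circ[r_kr_k's(L_t)]\ge\gamma Q_k^2s(\theta_k)+\frac{\gamma Q_k}{1+z_k}\mathbb E_P[r_k(L-\theta_k)].$$

When we add these two inequalities, the linear terms cancel. The constant terms sum to $Q_k[s(-\theta_k)+z_ks(\theta_k)]=\varphi(Q_k)$. Summing over $k$ shows that the first two terms of (10) are at least $\Phi(Q)+P(T^c)/9$.

**The last term.** By symmetry, consider a fixed $t\le1/2$. Then $r_k^t\ge\sqrt{r_k}$ and $(r_k')^{1-t}\ge r_k'$, so
$$b_t-\langle r,r'\rangle\ge\sum_k(\sqrt{r_k}-r_k)\,r_k'\ge0 .$$
On $T\times T$ we have $s(L_t)\ge s(-1)>0.3$. Restricting to this set and integrating over $x'$ bounds the last term of (10) below by
$$0.3\,\gamma\,\underline q\;\mathbb E_P\Big[\Big(\sum_k\sqrt{r_k}-1\Big)\mathbf 1_T\Big].$$
Since $\sum_k\sqrt{r_k}\ge r_{\max}^{-1/2}\ge1+(1-r_{\max})/2$, inequality (3) follows. ∎

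### 7.2 Proof of Lemma 2

Let $\mu=p_k$ and $v=\mathbb E_\mu(1-r_{\max})$. Put $A_j=\{r_j\ge2/3\}$, and let $U$ be the complement of $\bigcup_jA_j$. By smoothness, the sets $A_j$ are pairwise at least $\rho$ apart. On $U$ we have $1-r_{\max}>1/3$, so $\mu(U)\le3v$.

Number the outputs so that $\mu(A_1)\ge\mu(A_2)\ge\cdots$. The union of the even-numbered sets has mass at most that of the odd-numbered sets, and at least $\frac12\sum_{j\ge2}\mu(A_j)$. Connectivity, applied to these two unions, gives
$$\sum_{j\ge2}\mu(A_j)\le\frac{2\mu(U)}h\le\frac{6v}h .$$
On $A_1\cup U$ we have $1-r_1\le3(1-r_{\max})$. Hence $\mathbb E_\mu(1-r_1)\le3v+6v/h\le9v/h$. ∎

### 7.3 Proof of Lemma 3

(i) Write $z_k=z(\omega_k)$. Let $\vartheta$ be the conditional expectation in the statement, so that $e^{-a}\le\vartheta$. Since $\ell_k\in C_k$, we have $S\le Ke^{-a}\le K^2\vartheta$.

Call a real sample of class $k$ *good* if it lies in $C_k$. A sample fails to be good with probability at most $\eta\beta$. The loss $s(-L)$ is at most $\log(1+z_k)$ on a good sample of class $k$, and at most $\log2$ otherwise.

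For a generated sample there are three cases.

- At least one of $x,x'$ is not good. This has probability at most $2\eta\beta$, and the loss is at most $\log(1+2K^2)$.
- Both are good, and all points with a nonzero mixing weight have class $k$. This has probability at most $(1-\gamma)\omega_k+\gamma\omega_k^2=\omega_kz_k$, and the loss is at most $\log(1+1/z_k)+Ke^{-a}$.
- Both are good, their classes differ, and $0<t<1$. Every mixed logit is at most $\log2K-a\min(t,1-t)$, so the loss is at most $2K^2e^{-a\min(t,1-t)}$.

The terms involving $z_k$ sum to at most $\Phi(\omega)$. The exponential terms in the last two cases contribute at most $(1-\gamma)K\vartheta+2\gamma K^2\vartheta\le2K^2\vartheta$. The remaining terms contribute at most
$$\eta\beta\big[\log2+2\log(1+2K^2)\big]\le4\eta\beta\lambda.$$

(ii) Choose a Borel function $\theta:\mathcal X\to[0,\log2K]$ equal to $-\log z_k$ on $C_k$. For $0<\xi<1/(2K)$, set
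$$u_k=\theta+\log\frac{r_k^0+\xi}{1+\xi}.$$
These logits are realized by taking $f=u$ and letting the $w_k$ be the coordinate vectors. The class probabilities $r=(r^0+\xi)/(1+K\xi)$ are smooth, and (i) applies with $a=-\log(2K\xi)$. As $\xi\to0$, dominated convergence gives $\vartheta\to0$.

If the sets $C_k$ are $6\rho$ apart, let $\chi_k=(1-d(\cdot,C_k)/(3\rho))_+$. At each point, at most one $\chi_k$ is nonzero. Take $r_k^0=\chi_k$ for $k\ge2$ and $r_1^0=1-\max_{k\ge2}\chi_k$. Each coordinate is $1/(3\rho)$-Lipschitz, so $r^0$ is smooth. ∎

### 7.4 The Reasonableness of Assumption 1

**Compact connected supports.** Let $\mu$ have compact connected support, and put $h=\inf_{x\in\operatorname{supp}\mu}\mu(B(x,\rho/2))$. Covering the support by finitely many balls of radius $\rho/4$ centered in it shows that $h>0$.

Let $A,A'$ have positive mass and be at distance at least $\rho$. On the support, $d(\cdot,A)$ takes the value $0$ and a value at least $\rho$. By connectedness, it equals $\rho/2$ at some point $x$ of the support. The ball $B(x,\rho/2)$ misses both sets and has mass at least $h$.

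**Poincaré inequality.** Let $\mu$ have Poincaré constant $C_P$, and take $A,A'$ as above. The function $v=\operatorname{clip}(2d(\cdot,A)/\rho-1/2)$ is $(2/\rho)$-Lipschitz. It equals $0$ near $A$ and $1$ near $A'$. Hence
$$\tfrac12\min\{\mu(A),\mu(A')\}\le\operatorname{Var}_\mu v\le\frac{4C_P}{\rho^2}\,\mu\big(\mathcal X\setminus(A\cup A')\big).$$
So connectivity holds with $h=\min\{1,\rho^2/(8C_P)\}$.

By the Gaussian Poincaré inequality, the image of a standard Gaussian under a $b$-Lipschitz map has $C_P\le b^2$ in every dimension. This covers curved classes and classes of low intrinsic dimension.

### 7.5 On the Earlier Assumptions

Connectedness is already implicit in [3]. Let $\widetilde F_k$ denote their high-density feature sets, inside the bounded convex set $\mathcal B$, and read their margin as a positive distance. Their argument uses three conditions:

- all true logits are nonpositive on $\mathcal B\setminus\bigcup_k\widetilde F_k$;
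- some true logit is positive at each point of $\bigcup_k\widetilde F_k$;
- each $\widetilde F_k$ contains a correctly classified labeled point.

The set $H_k=\{v\in\mathcal B:w_k^\top v>0\}$ is then convex, lies in $\bigcup_j\widetilde F_j$, and meets $\widetilde F_k$. Hence $H_k\subseteq\widetilde F_k$. The sets $H_k$ cover $\bigcup_k\widetilde F_k$, so $H_k=\widetilde F_k$.

Their hypotheses thus force each $\widetilde F_k$ to be a convex cap of $\mathcal B$. Data supported on such caps satisfy the conditions of Corollary 1 for small $\rho$, with $\mathcal X$ taken to be their feature space. Corollary 1 does need a trainable map on top of these features, because a linear head alone may not attain the loss $\Phi(\omega)$.

Liu and Xiang [4] allow several connected pieces per class, each containing a labeled point. For finitely many disjoint compact pieces, we can give each piece its own output and merge the outputs afterwards. For smooth discriminators, Corollary 1 then gives their conclusion without assuming the signs of the logits or the existence of a suitable generator.
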